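# A Short Proof of Statistically Undetectable Backdoors in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogdanov, Rosen and Vafa showed that the trainer of a neural network with a frozen $m\times n$ Gaussian first layer can hide a statistically undetectable backdoor in it. The backdoor yields far closer collisions than any efficient outsider can find. We give a simpler, self-contained proof, for the same parameters and under the same assumption. We plant the backdoor by shrinking a Gaussian matrix along a random sign vector. The analysis only needs to ask whether two sign vectors are parallel, which eliminates the large-deviation part of the original argument. The proof also removes a logarithmic factor from the detection bound, and it gains a factor $\sqrt m$ in strength wherever the original guarantee is nontrivial.

## 1 Introduction

Someone who receives a trained neural network can inspect all of its weights, but usually cannot check how its random weights were drawn. Bogdanov, Rosen and Vafa [BRV26] showed that a dishonest trainer can exploit this. By tampering only with the randomness of the first layer, the trainer obtains a secret vector $z$ such that $x$ and $x+z$ have almost the same output for every input $x$.

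The hard step in their proof is to show that the tampered layer still looks Gaussian. For modular hash functions, statements of this kind follow from the leftover hash lemma [ILL89], whose proof sorts pairs of inputs into equal and unequal ones. Over the reals, nearby inputs have strongly correlated images, and [BRV26] control such pairs by a separate large-deviation estimate. This suggests a question:

> *Can a Gaussian backdoor be analyzed like a hash function, with one diagonal term and one bound for all other pairs?*

### 1.1 Our Results

We show that it can. The networks under consideration are those of [BRV26].

- *Constraint 1:* The network begins with an untrained $m\times n$ standard Gaussian matrix, where $m=n^{\Omega(1)}$ and $m=o(n)$.
- *Constraint 2:* The rest of the network is a bi-Lipschitz map of distortion at most $\xi$.
- *Constraint 3:* Inputs are integer vectors with polynomially bounded entries.

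Suppose the backdoor gives every input a partner at output distance at most $\delta_0$, while efficient adversaries find no pair at output distance at most $\delta_1$. The *strength* of the backdoor is $\delta_1/\delta_0$.

**Theorems 2 and 3 (Informal).** *Any efficient training algorithm obeying Constraints 1–3 has an efficient backdoored version with the following properties.*

1. *The full descriptions of the honest and backdoored models are within total variation distance $O(\sqrt{m/n})$.*
2. *Under Assumption 1, for every $\varepsilon>0$, the strength is*
$$\Omega\left(\frac{2^{n/m}}{\xi\,\sqrt n\;m^{1/2+\varepsilon}}\right).\tag{1}$$
*If $2^{n/m}\ge n$, this bound can be multiplied by $\sqrt m$.*

The main theorem of [BRV26] has strength (1) and distance $O(\sqrt{(m/n)\log(n/m)})$.

We call $2^{n/m}\ge n$ the *main range*. Outside it we have $n<m\log_2 n$, so the expression in (1) is at most $\sqrt{\log_2 n}/m^{\varepsilon}=o(1)$ and promises the trainer no advantage. Our proof covers both ranges.

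### 1.2 Cryptographic Assumptions

Assumption 1 is the hypothesis of the original theorem. It says that bounded integer vectors near the kernel of a Gaussian matrix are hard to find, and it follows from the worst-case hardness of lattice problems [VV25, BRVV25]. Beyond this hypothesis, we use only elementary probability.

### 1.3 Related Work

**Backdoors in neural networks.** Provably undetectable backdoors originate with Goldwasser, Kim, Vaikuntanathan and Zamir [GKVZ22]. The closest work to ours is [BRV26]. We keep its definitions, its second-moment strategy, its use of Cauchy–Schwarz to transfer hardness, and its passage from matrices to networks. A convexity bound followed by a comparison with Gaussian moments also appears there. We invoke none of its lemmas.

**Spiked matrix models.** Our planted distribution is the negatively spiked Wishart model. Bandeira, Kunisky and Wein [BKW20] used it to hide sign vectors, and Hamze et al. [HRP+20] studied its noiseless version. The identity in Claim 1 is due to Perry, Wein, Bandeira and Moitra [PWBM18], and we include its short derivation. Their contiguity results take a fixed spike and $m$ proportional to $n$. Here the variance along the spike is $2^{-\Theta(n/m)}$.

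**Discrepancy and perceptrons.** Turner, Meka and Rigollet [TMR20] showed that the discrepancy of a Gaussian matrix has order $\sqrt n\,2^{-n/m}$ in our regime. Second-moment and planting arguments for $m$ proportional to $n$ appear in [APZ19, PX21, ALS21].

## 2 Overview of Our Construction

### 2.1 Backdooring Gaussian Matrices

Take a Gaussian matrix $G$ and a random $z\in\{\pm1\}^n$, and scale $G$ by a small factor $\sigma$ in the direction of $z$. The result maps $z$ to $\sigma Gz$. This rank-one update replaces the truncated and conditioned Gaussians of [BRV26]. The second moment of its likelihood ratio is exactly
$$\mathbb E\,(1-\theta^2\rho^2)^{-m/2},\qquad \theta=1-\sigma^2,$$
where $\rho=\langle z,z'\rangle/n$ for independent sign vectors $z,z'$. Thus no inequality for correlated Gaussians is needed.

### 2.2 Concentration of the Likelihood Ratio

The apparent danger comes from $|\rho|$ close to $1$. In [BRV26], these pairs are cut out, their number is bounded by the volume of a Hamming ball, and the radius of the ball is tuned through the inverse binary entropy function.

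Our observation is that this step can be dropped. Sign vectors that are not parallel have $|\rho|\le1-2/n$, so each such pair contributes at most $n^{m/2}$. In the main range, $n^{m/2}\le2^{n/2}$. By convexity, the contribution is then at most $e^{0.4n\rho^2}$. Since $0.4<1/2$, this function has bounded expectation. A single bound therefore handles all nonparallel pairs, even those at Hamming distance one. Outside the main range, a larger $\sigma$ enforces the same ceiling of $2^{n/2}$.

### 2.3 Backdoors in Neural Networks

The later layers preserve distances up to a common scale and a factor $\xi$. Both the backdoor and the hardness of finding collisions therefore pass from the matrix to the network. In the main range, this already proves (1). A random rotation (Lemma 1) gains a further factor of almost $\sqrt m$. That factor improves (1) in the main range and pays for the larger $\sigma$ outside it.

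## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[-B:B]$ for $[-B,B]\cap\mathbb Z$, and p.p.t. for probabilistic polynomial time. A quantity is negligible if it is $n^{-\omega(1)}$. Throughout, $G\sim\mathcal N(0,1)^{m\times n}$. Following [BRV26], we describe algorithms over the reals and suppress finite precision.

### 3.1 Gaussian Moments

For $Z\sim\mathcal N(0,1)$ and $t<1/2$, the Gaussian integral and its derivative in $t$ give
$$\mathbb E\,e^{tZ^2}=(1-2t)^{-1/2},\qquad \mathbb E\,Z^2e^{tZ^2}=(1-2t)^{-3/2}.\tag{2}$$

Let $\rho$ be the average of $n$ independent uniform signs. The even moments of $\sqrt n\rho$ are at most those of $Z$. To see this, write $Z$ as a normalized sum of $n$ standard Gaussians, expand both powers, and compare term by term. Summing the exponential series yields
$$\mathbb E\,n\rho^2e^{2n\rho^2/5}\le\mathbb E\,Z^2e^{2Z^2/5}=5^{3/2}<12.\tag{3}$$

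### 3.2 Symmetric Perceptrons

**Assumption 1** (as in [BRV26]). *Let $\varepsilon>0$ and $B,n\le\mathrm{poly}(m)$. Given $G$, any p.p.t. algorithm has negligible probability of finding a nonzero $x\in[-B:B]^n$ with $\|Gx\|_\infty\le m^{-\varepsilon}$.*

Hardness in the Euclidean norm is derived from lattice problems in [BRVV25]. The version we use also follows directly from Assumption 1.

**Lemma 1.** *Assumption 1 implies the same statement with the condition $\|Gx\|\le m^{1/2-\varepsilon}$.*

*Proof.* Given $G$, sample a uniformly random orthogonal $m\times m$ matrix $R$, and run a solver for the Euclidean problem on $RG$ to get $x$. For each fixed $R$, the matrix $RG$ is standard Gaussian, so $(RG,x)$ is independent of $R$. Conditioned on $(RG,x)$, the vector $Gx=R^\top(RGx)$ is therefore distributed as $\|RGx\|\cdot w/\|w\|$ with $w\sim\mathcal N(0,1)^m$.

With probability $1-o(1)$, we have $\|w\|_\infty\le2\sqrt{\ln m}$ (by a union bound) and $\|w\|\ge\sqrt m/2$ (by Chebyshev's inequality). If the solver succeeded, this gives $\|Gx\|_\infty\le4m^{-\varepsilon}\sqrt{\ln m}\le m^{-\varepsilon/2}$ for large $m$. By Assumption 1, the solver succeeds with negligible probability. ∎

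## 4 Backdoors for Random Gaussian Projections

The following theorem contains all the statistical work. Let $n\ge3m$, and define $\sigma\in(0,1)$ by
$$\sigma=\begin{cases}2\cdot2^{-n/m}&\text{if }2^{n/m}\ge n,\\ 2^{-n/(2m)}&\text{otherwise.}\end{cases}\tag{4}$$

**Theorem 1.** *A p.p.t. algorithm samples $A\in\mathbb R^{m\times n}$ together with a uniform $z\in\{\pm1\}^n$ such that:*

1. *The bound $\|Az\|\le2\sigma\sqrt{mn}$ always holds.*
2. *If a test, possibly randomized and inefficient, accepts $G$ with probability $p$ and $A$ with probability $\hat p$, then*
$$|\hat p-p|\le\sqrt{\left(12m/n+2^{1-m}\right)p}\;+\;2^{-m/2}.\tag{5}$$

### 4.1 Sampling the Backdoor

> **Matrix Backdoor Construction**
>
> 1. Draw $G\sim\mathcal N(0,1)^{m\times n}$ and, independently, a uniform $z\in\{\pm1\}^n$.
> 2. Set $A_\sigma=G-\frac{1-\sigma}{n}\,Gzz^\top$.
> 3. If $\|Gz\|\le2\sqrt{mn}$, return $(A_\sigma,z)$. Otherwise return $(G-\frac1nGzz^\top,\,z)$.

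The second branch is rarely taken, and serves only to make item 1 hold with certainty. Let $L$ be the density of $A_\sigma$ relative to $\mathcal N(0,1)^{m\times n}$, and put $\theta=1-\sigma^2$.

**Claim 1** ([PWBM18]). *If $\rho$ is the average of $n$ independent uniform signs, then*
$$\mathbb E\,L(G)^2=\mathbb E\,(1-\theta^2\rho^2)^{-m/2}.$$

*Proof.* Fix $z$ and let $u=z/\sqrt n$. The rows of $A_\sigma$ are independent standard Gaussian vectors whose component along $u$ has been multiplied by $\sigma$. Hence $L=\mathbb E_zL_z$, where
$$L_z(M)=\sigma^{-m}\exp\left(-\frac{\theta}{2\sigma^2}\|Mu\|^2\right).$$
Take a second sign vector $z'$, and let $v=z'/\sqrt n$ and $\rho=\langle u,v\rangle$. The matrix $uu^\top+vv^\top$ has eigenvalues $1+\rho$, $1-\rho$, and $n-2$ zeros. Write each row of $G$ in an orthonormal eigenbasis and apply (2). Since $\sigma^2+\theta=1$,
$$\mathbb E_G\,L_z(G)L_{z'}(G)=\sigma^{-2m}\prod_{\pm}\left(1+\frac{\theta(1\pm\rho)}{\sigma^2}\right)^{-m/2}=\prod_\pm(1\pm\theta\rho)^{-m/2}.$$
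Now average over independent uniform $z$ and $z'$. ∎

### 4.2 Concentration of the Likelihood Ratio

**Proposition 1.** $\ \mathbb E\,L(G)^2\le1+12m/n+2^{1-m}$.

*Proof.* Let $y=\theta^2\rho^2$ and $f=(1-y)^{-m/2}$. By Claim 1, we must bound $\mathbb Ef$.

*Diagonal terms.* The event $|\rho|=1$ has probability $2^{1-n}$. Both cases of (4) have $\sigma\ge2\cdot2^{-n/m}$, so $f\le(1-\theta)^{-m/2}=\sigma^{-m}\le2^{n-m}$. This event therefore contributes at most $2^{1-m}$.

*Off-diagonal terms.* Otherwise $|\rho|\le1-2/n$, and in both cases of (4),
$$y\le\min(|\rho|,\theta)\le1-\max(2/n,\sigma^2)\le1-2^{-n/m}.$$
The function $h(t)=-\frac m2\ln(1-t)-\frac25nt$ is convex, with $h(0)=0$. Since $2^{-n/m}\le1/8$ and $\ln2<0.7$,
$$h(1-2^{-n/m})\le\frac{n\ln2}{2}-\frac25\cdot\frac78\,n<0.$$
Thus $h(y)\le0$, that is, $f\le e^{2ny/5}$. Bernoulli's inequality gives $1/f\ge(1-y)^m\ge1-my$, and so
$$f\le1+myf\le1+m\rho^2e^{2n\rho^2/5}.$$
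By (3), these terms contribute at most $1+12m/n$. ∎

### 4.3 Putting It All Together

*Proof of Theorem 1.* The first branch of the sampler has $Az=\sigma Gz$, and the second has $Az=0$. This proves item 1.

For item 2, let $T(M)\in[0,1]$ be the probability that the test accepts $M$. By Cauchy–Schwarz, together with $\mathbb E\,L(G)=1$ and $T^2\le T$,
$$|\mathbb E\,T(A_\sigma)-p|=\big|\mathbb E\,(L(G)-1)\,T(G)\big|\le\sqrt{\big(\mathbb E\,L(G)^2-1\big)\,p}.$$
Proposition 1 bounds this by the first term of (5). Finally, $Gz/\sqrt n$ is a standard Gaussian vector, so Markov's inequality and (2) give
$$\Pr(A\ne A_\sigma)\le e^{-m}\,\mathbb E\,e^{\|Gz\|^2/(4n)}=e^{-m}2^{m/2}\le2^{-m/2}.\qquad∎$$

## 5 Constructing Backdoors for Neural Networks

### 5.1 Defining Backdoors

**Definition 1** ([BRV26]). Let $\mathsf{ModelGen}$ be a p.p.t. algorithm that outputs a model $F$. A *statistically undetectable backdoor* for it, with parameters $B,\delta_0,\delta_1$, consists of a p.p.t. algorithm that outputs a model $\hat F$ and a key, and an efficient deterministic algorithm $\mathsf{Activate}$. They must satisfy three conditions.

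1. **Undetectability.** The complete descriptions of $F$ and $\hat F$ have total variation distance $o(1)$.
2. **Collision generation.** For each $x\in\mathbb Z^n$, with probability one, $x'=\mathsf{Activate}(\mathrm{key},x)$ lies in $\mathbb Z^n\setminus\{x\}$ and satisfies $\|x'\|_\infty\le\|x\|_\infty+1$ and $\|\hat F(x')-\hat F(x)\|\le\delta_0$.
3. **Collision resistance.** Given the description of $\hat F$, any p.p.t. adversary has negligible probability of finding distinct $x_1,x_2\in[-B:B]^n$ with $\|\hat F(x_1)-\hat F(x_2)\|\le\delta_1$.

Its *strength* is $\delta_1/\delta_0$.

### 5.2 Construction

A map $g$ has *distortion at most $\xi$* if there is a scale $a>0$ such that
$$a\|u-v\|\le\|g(u)-g(v)\|\le\xi a\|u-v\|\qquad\text{for all }u,v.\tag{6}$$
Let $\mathsf{Train}$ be a p.p.t. algorithm that takes any $m\times n$ matrix and returns such a map on $\mathbb R^m$. The honest generator draws $G$, computes $g\leftarrow\mathsf{Train}(G)$, and outputs $F(x)=g(Gx)$.

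As in [BRV26], the thresholds $\delta_0$ and $\delta_1$ are proportional to the scale $a$ of the trained layers. This scale may depend on the model, and it cancels in the strength.

> **Generic Backdoor Construction**
>
> - Draw $(A,z)$ as in Theorem 1 and compute $g\leftarrow\mathsf{Train}(A)$. Return the model $\hat F(x)=g(Ax)$ and the key $z$.
> - Let $\mathsf{Activate}(z,x)=x+z$.

**Theorem 2.** *Let $m=n^{\Omega(1)}$, $m=o(n)$ and $B\le\mathrm{poly}(n)$. Under Assumption 1, this construction is a statistically undetectable backdoor with total variation distance $O(\sqrt{m/n})$. For every $\varepsilon>0$, it achieves strength (1). When $2^{n/m}\ge n$, it achieves $\sqrt m$ times that bound.*

*Proof.* Take $n$ large, so that $n\ge3m$, and set
$$\delta_0=2\xi a\sigma\sqrt{mn},\qquad\delta_1=a\,m^{1/2-\varepsilon/2}.$$

*Undetectability.* Training a model and then testing its description is a test on the matrix. By (5), its advantage is $O(\sqrt{m/n})$, since $2^{-m/2}$ is negligible.

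*Collision generation.* The conditions on $x'=x+z$ hold because $z$ is a sign vector. By (6) and Theorem 1, $\|\hat F(x+z)-\hat F(x)\|\le\xi a\|Az\|\le\delta_0$.

*Collision resistance.* Given an adversary, consider the following test on a matrix $M$. Train a model with first layer $M$ and run the adversary on it to get $x_1,x_2$. Accept if $x=x_1-x_2$ is a nonzero vector in $[-2B:2B]^n$ with $\|Mx\|\le m^{1/2-\varepsilon/2}$.

By Lemma 1, this test accepts $G$ with negligible probability. By (5), the same holds for $A$. By the lower bound in (6), the test accepts whenever the adversary finds a collision as in condition 3.

*Strength.* We have
$$\frac{\delta_1}{\delta_0}=\frac{1/\sigma}{2\xi\sqrt n\,m^{\varepsilon/2}}.$$
If $2^{n/m}\ge n$, then $1/\sigma=2^{n/m}/2$, which gives the improved bound. Otherwise $2^{n/m}<n<m\log_2n\le m^{1+\varepsilon}$ for large $n$. In that case
$$\frac1\sigma=\frac{2^{n/m}}{\sqrt{2^{n/m}}}\ge\frac{2^{n/m}}{m^{1/2+\varepsilon/2}},$$
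which gives (1). ∎

**Remark.** In the main range, the original bound (1) does not need Lemma 1. Take $\delta_1=am^{-\varepsilon}$ and apply Assumption 1 directly, using $\|\cdot\|_\infty\le\|\cdot\|$.

### 5.3 Backdoors in Deep Neural Networks

Fix $d\in\mathbb N$, $\alpha\in(0,1)$ and $\gamma\ge1$, all of which may depend on $n$. Consider networks that map $x^{(0)}\in\mathbb R^n$ to $x^{(d)}$ through
$$x^{(i+1)}=\mathrm{LeakyReLU}_\alpha\big(A^{(i)}x^{(i)}+b^{(i)}\big),\qquad0\le i<d,$$
where $\mathrm{LeakyReLU}_\alpha(t)=\max(t,\alpha t)$ acts on each coordinate.

The class $\mathsf{NN}_{n,d,m,\alpha,\gamma}$ imposes two requirements. First, $A^{(0)}\sim\mathcal N(0,1)^{m\times n}$ stays fixed during training. Second, each later matrix has condition number $s_i^+/s_i^-\le\gamma$. Here $s_i^+$ and $s_i^->0$ are the maximum and minimum of $\|A^{(i)}u\|$ over unit vectors $u$.

We can now deduce the main theorem of [BRV26], with the two improvements.

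**Theorem 3.** *Let $m=n^{\Omega(1)}$, $m=o(n)$ and $B\le\mathrm{poly}(n)$, and suppose that $\mathsf{ModelGen}$ trains networks in $\mathsf{NN}_{n,d,m,\alpha,\gamma}$. Under Assumption 1, it has a statistically undetectable backdoor with total variation distance $O(\sqrt{m/n})$ and, for every $\varepsilon>0$, strength*
$$\Omega\left(\frac{\alpha^d\cdot2^{n/m}}{\sqrt n\cdot m^{1/2+\varepsilon}\cdot\gamma^{d-1}}\right).$$
*If $2^{n/m}\ge n$, then $m^{1/2+\varepsilon}$ can be replaced by $m^\varepsilon$.*

*Proof.* Let $g$ be everything that follows multiplication by $A^{(0)}$. Biases preserve distances. Each of the $d$ activations multiplies distances by a factor in $[\alpha,1]$, and $A^{(i)}$ multiplies them by a factor in $[s_i^-,s_i^+]$. So (6) holds with $a=\alpha^d\prod_{i=1}^{d-1}s_i^-$ and $\xi=\gamma^{d-1}/\alpha^d$. Apply Theorem 2. ∎

## 6 Concluding Remarks

Whenever the theorem gives the trainer an advantage, the spacing of the hypercube is already enough to control correlations between nearby solutions, and they never have to be counted. We have bounded $Az$ in the Euclidean norm, which is all that the main theorem uses. The coordinatewise bound in [BRV26], its variants for constant $m$, and its tightness theorem are separate statements that we do not reprove.

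The term $m/n$ in Proposition 1 keeps our detection bound from being negligible. It would be interesting to know whether a comparably simple sampler achieves the same strength with negligible total variation distance.
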